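# The Price of Greedy Order: Sharp Error Rates for Layer-by-Layer Structured Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are often pruned one layer at a time, using the activations of the partly pruned network. We determine the worst-case error of this procedure in the model of Wolfe and Kyrillidis, where weights satisfy the restricted isometry property and hidden representations are $p$-row-compressible. When $L$ hidden layers are pruned to width $s$, with $L$ and the pruning ratio fixed, their algorithm i-SpaSP has error
$$\Theta\big(s^{-\alpha\beta^{L-1}}\big),\qquad \alpha=\tfrac1p-\tfrac12,\quad \beta=\tfrac{2-2p}{2-p}.$$
This improves their guarantee at every depth. It also shows that the loss of exponent with depth, which they attributed to their proof, is real: i-SpaSP can incur constant error at depth $O(\log\log s)$. We then bound what a better layer-wise rule could achieve. For orthogonal weights, solving every layer's reconstruction problem exactly has worst-case error $\Theta(\min\{1,(L^2/s)^\alpha\})$. A rule that sometimes removes more neurons than required attains $O((L/s)^\alpha)$, and this is optimal among deterministic rules that see only the current layer.

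## 1 Introduction

**Background.** Wolfe and Kyrillidis (2022) adapted the sparse recovery algorithm CoSaMP to neuron pruning and called the result i-SpaSP. Suppose that the $i$-th most active neuron in each layer has total activation $O(i^{-1/p})$. For one hidden layer pruned from $d$ to $s$ neurons, they obtain the rate $s^{1-1/p}$.

For $L$ hidden layers pruned in order, their rate acquires a factor $d^{(L-1)/2}$. Since $d$ is proportional to $s$, the rate stops decaying once $L\ge 2/p-1$. They regard this factor as an artifact and expect that it can be removed, which would leave the exponent $1/p-1$ at every depth.

**This Work.** We prove matching upper and lower bounds for pruning in layer order. Each result says that the worst-case error has order $\min\{1,\kappa^{1/2-1/p}\}$ for an *effective width* $\kappa$.

| Rule applied at each layer | Weights | Depth | Effective width $\kappa$ |
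|---|---|---|---|
| i-SpaSP | restricted isometries | fixed | $s^{\beta^{L-1}}$ |
| Top-K | restricted isometries | fixed | $s^{(1+(1-p)^{L-1})/2}$ |
| Exact layer-wise minimizer | orthogonal | any | $s/L^2$ |
| Best local rule | orthogonal | any | $s/L$ |

The first row rules out the exponent $1/p-1$ for every $L\ge3$ and every $p\in(0,1)$. The second shows that Top-K, the simple baseline in the experiments of Wolfe and Kyrillidis, has a better worst case than i-SpaSP whenever $L\ge2$. The last two show that the best choice for each layer wastes a factor of $L$ in width over the whole network.

## 2 Preliminaries

**Notation.** Fix $p\in(0,1)$ and put
$$\alpha=\frac1p-\frac12,\qquad \beta=1-\frac1{2\alpha},\qquad C_0=\sqrt2+\frac p{1-p}.$$
Then $\alpha>1/2$, $\beta\in(0,1)$ and $\alpha\beta=1/p-1$.

For a nonnegative vector $x$, let $x_{(i)}$ be its $i$-th largest entry and let $\operatorname{tail}_m(x)=(\sum_{i>m}x_{(i)}^2)^{1/2}$. Ties are broken by index. We write $x|_{\mathcal S}$ and $A|_{\mathcal S}$ for the result of zeroing the entries or rows outside $\mathcal S$, and $\mathbf 1_{\mathcal S}$ for an indicator vector. The spectral norm is $\|W\|$.

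The vectors $\mu(A)$ and $\nu(A)$ contain the row sums and the Euclidean row norms of $A$. If $A\ge0$, then $\nu(A)\le\mu(A)$ entrywise. Such a matrix is *$p$-row-compressible with magnitude $R$* if $\mu(A)_{(i)}\le Ri^{-1/p}$ for all $i$.

**Network Architecture.** The columns of $X$ are the data, and $\sigma$ is the ReLU. The dense network has $L$ hidden layers of width $d$:
$$H^{(1)}=\sigma(W^{(0)}X),\qquad H^{(\ell+1)}=\sigma(W^{(\ell)}H^{(\ell)}),\qquad U=W^{(L)}H^{(L)}.$$
Keeping sets $\mathcal S_1,\dots,\mathcal S_L$ of at most $s$ neurons gives
$$G^{(1)}=H^{(1)},\qquad G^{(\ell+1)}=\sigma\big(W^{(\ell)}(G^{(\ell)}|_{\mathcal S_\ell})\big).$$
The output residual is $V=U-W^{(L)}(G^{(L)}|_{\mathcal S_L})$. Throughout, $s\ge4$ and $d\ge4s$.

## 3 Related Work

**Pruning.** Layer-by-layer reconstruction underlies ThiNet (Luo et al., 2017), channel pruning (He et al., 2017) and SparseGPT (Frantar and Alistarh, 2023). He et al. counter accumulated error by taking their targets from the dense model. For selection without weight updates, our results prove that consulting the dense model has an advantage.

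**Provable Pruning.** The closest work is Wolfe and Kyrillidis (2022), whose assumptions and error measure we use. Upper bounds for deep networks under other assumptions appear in Dong et al. (2017), Ye et al. (2020), Yang et al. (2022), El Cheairi et al. (2025) and Shamir (2026). These methods alter the surviving weights. Koyuncu (2026) studies how error accumulates under one-shot magnitude pruning of weights. Ferrè et al. (2026) prove a lower bound for neuron pruning of random shallow networks. We know of no earlier lower bound on the cost of selecting neurons from already pruned activations.

**Greedy Selection.** Our one-layer analysis follows that of CoSaMP (Needell and Tropp, 2009). Shen and Li (2018) show that keeping the $s$ largest entries can expand the distance to a $k$-sparse vector by a factor $1+\Theta(\sqrt{k/s})$. Liu and Barber (2020) show that shrinking the retained entries improves the sparsity needed by iterative thresholding from quadratic to linear in the condition number. Our gap between $L^2$ and $L$ parallels theirs. Selection cannot shrink entries, however, so we need a different remedy. The recursion in Lemma 5 is standard in greedy approximation (DeVore and Temlyakov, 1996).

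## 4 Methodology

A *local rule* is a deterministic map from $(\ell,G^{(\ell)},W^{(\ell)})$ to a set $\mathcal S_\ell$ of at most $s$ neurons. It may know $s,d,L,p,R$ and use unlimited computation. *Greedy pruning* applies it for $\ell=1,\dots,L$. This is the multi-layer procedure of Wolfe and Kyrillidis, in which each layer inherits the error made in earlier layers.

Write $G=G^{(\ell)}$, $W=W^{(\ell)}$ and $g=\mu(G)$. We study four local rules.

- **i-SpaSP** starts from $\mathcal S=\emptyset$ and repeats the following $T$ times. It computes $y=W^\top W(g|_{\mathcal S^c})$ and lets $\Omega$ index the $2s$ largest entries of $y$. It then replaces $\mathcal S$ by the $s$ elements of $\Omega\cup\mathcal S$ on which $g$ is largest. Our proofs apply whether $y$ is ranked by value or by magnitude.
- **Top-K** keeps the $s$ largest entries of $g$. For orthogonal $W$, it agrees with i-SpaSP for every $T\ge1$.
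- **Exact** minimizes $\|W(G|_{\mathcal S^c})\|_F$ over $|\mathcal S|\le s$. This is the objective that motivates i-SpaSP. For orthogonal $W$, it keeps the $s$ largest entries of $\nu(G)$.
- **OverPrune** is the new rule below.

> **Algorithm 1: OverPrune, with parameter $\Lambda>0$**
>
> 1. Compute and sort $x=\nu(G)$.
> 2. Choose $m\in\{\lceil s/2\rceil,\dots,s\}$ minimizing $\phi(m)=2\Lambda x_{(m+1)}-\operatorname{tail}_m(x)^2$.
> 3. Keep the $m$ neurons on which $x$ is largest.

It needs one pass over $G$ and one sort.

**Why does i-SpaSP lose its exponent?** Our examples combine three effects.

- **Spreading.** Suppose $k$ deleted neurons fire on $k$ different examples, each with height $k^{-1/p}$. Their Frobenius norm is $k^{-\alpha}$. An orthogonal matrix can spread each example's error over the same $\Theta(s)$ otherwise silent neurons. The ReLU prevents cancellation between examples, so the spurious row sums have norm of order $\sqrt k\,k^{-\alpha}=k^{-\alpha\beta}$.
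- **Crowding.** The spurious neurons now outrank true neurons whose row sums are below about $k^{-\alpha\beta}/\sqrt s$.
- **Masking.** If $W$ is only nearly orthogonal, the spurious row sums can cancel the scores $y$ of a group of true neurons of comparable norm. Such a group can consist of $k'\asymp k^\beta$ neurons of height $(k')^{-1/p}$. Deleting it restarts the cycle.

**Why remove extra neurons?** Let $H=H^{(\ell)}$ and $\mathcal D=\mathcal S^c$. Expanding the squares gives
$$\|G|_{\mathcal S}-H\|_F^2=\|G-H\|_F^2+2\langle G|_{\mathcal D},H|_{\mathcal D}\rangle-\|G|_{\mathcal D}\|_F^2. \tag{1}$$
Deleting spurious activity therefore reduces the error. OverPrune moves its cut until this reduction nearly pays for the true activity that it might delete.

## 5 Theoretical Results

All proofs not given here are in Appendix A. Both assumptions come from Wolfe and Kyrillidis (2022).

**Assumption 1 (restricted isometry).** For some $\delta\le0.1$, every $W\in\{W^{(1)},\dots,W^{(L)}\}$ satisfies $(1-\delta)\|x\|_2^2\le\|Wx\|_2^2\le(1+\delta)\|x\|_2^2$ for all $4s$-sparse $x$.

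**Assumption 2 (compressibility).** Every dense representation $H^{(\ell)}$ is $p$-row-compressible with magnitude $R$.

We start with a Euclidean version of their one-layer lemma.

**Lemma 1.** *Under Assumption 1, the set returned by $T$ iterations of i-SpaSP satisfies*
$$\|g|_{\mathcal S^c}\|_2\le(0.15)^T\|g\|_2+(1+2\|W\|^2)\operatorname{tail}_s(g).$$

Define
$$\kappa^{\rm SP}_\ell=s^{\beta^{\ell-1}},\qquad \kappa^{\rm TK}_\ell=s^{(1+(1-p)^{\ell-1})/2}.$$

**Theorem 2.** *Under Assumptions 1 and 2, greedy pruning gives*
$$\|V\|_F\le CR\,(\kappa^{\rm SP}_L)^{-\alpha}\quad\text{for i-SpaSP with }T\ge\alpha\ln s,$$
$$\|V\|_F\le CR\,(\kappa^{\rm TK}_L)^{-\alpha}\quad\text{for Top-K},$$
*where $C$ depends only on $p$, $L$ and $d/s$.*

Our main result is that neither rate can be improved.

**Theorem 3.** *Let $d\ge17s$, $L\ge1$ and $\delta\in[0,0.1]$. There are a network and a dataset satisfying Assumption 2, with $\|W^{(\ell)\top}W^{(\ell)}-I\|\le\delta$ for all $\ell$, such that the following holds for every $T\ge1$.*

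1. *If $\delta>0$, greedy i-SpaSP has $\|V\|_F\ge cR\,(\kappa_L^{\rm SP})^{-\alpha}$.*
2. *If $\delta=0$, greedy i-SpaSP and greedy Top-K have $\|V\|_F\ge cR\,(\kappa_L^{\rm TK})^{-\alpha}$.*

*Here $c>0$ depends only on $p$ and $\delta$. If $L\ge2$ and $s\ge s_0(p,\delta)$, the same network has a sub-network of width $s$ with $V=0$.*

**Corollary 4.** *Fix $\delta\in(0,0.1]$ and let $d\ge17s$. Greedy i-SpaSP can guarantee $\|V\|_F\le\varepsilon R$ only if $s\ge(c/\varepsilon)^{\beta^{1-L}/\alpha}$. Its worst-case error is at least $ce^{-\alpha}R$ once $L\ge1+\ln\ln s/\ln(1/\beta)$.*

*Proof.* Rearrange Theorem 3(1), whose constant does not depend on $L$. ∎

The table lists the exponent $a$ in the rate $s^{-a}$ for $p=1/2$.

| $L$ | 1 | 2 | 3 | 4 | limit |
|---|---|---|---|---|---|
| Wolfe and Kyrillidis, $\alpha-L/2$ | 1 | 0.5 | 0 | −0.5 | $-\infty$ |
| i-SpaSP, sharp | 1.5 | 1 | 0.667 | 0.444 | 0 |
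| Top-K, sharp | 1.5 | 1.125 | 0.938 | 0.844 | 0.75 |

For fixed $L$ and $p\to0$, we have $\alpha\beta^{L-1}=\alpha-(L-1)/2+o(1)$. For very sparse representations, each added layer thus costs nearly the full factor $\sqrt s$ found in the earlier analysis.

The earlier bound also contains the norms $\|W^{(L)}\|_F$ and $\|\mathrm{vec}(W^{(j)})\|_1$, which its authors omit when reading off rates. We have done the same in the first row. These norms grow with $d$, so Theorem 3 refutes the depth-independent *rate*, and does not contradict an inequality that retains them. Theorem 2 has no such factors.

We next ask how well any local rule can do. To isolate the effect of selection we take orthogonal weights, which cannot amplify an error. The key fact is that a good cut always exists.

**Lemma 5.** *For every nonnegative $x$, the index chosen in Algorithm 1 satisfies $\phi(m)\le8\Lambda^2/s$.*

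**Theorem 6.** *Suppose $W^{(1)},\dots,W^{(L)}$ are orthogonal and Assumption 2 holds. Every sub-network has $\|V\|_F\le4R$. Greedy pruning gives*
$$\|V\|_F\le R\,(32C_0^2L^2/s)^\alpha\quad\text{for Exact},$$
$$\|V\|_F\le R\,(72C_0^2L/s)^\alpha\quad\text{for OverPrune with }\Lambda=3C_0R\,(72C_0^2L/s)^{\alpha\beta}.$$

**Theorem 7.** *Let $d\ge4s+2$ and $L\ge1$. For every local rule, there are a network with orthogonal weights and a single input, satisfying Assumption 2, on which greedy pruning has*
$$\|V\|_F\ge cR\min\{1,(L/s)^\alpha\}.$$
*For Exact, the same holds with $L^2$ in place of $L$. The constant $c>0$ depends only on $p$.*

For comparison, consider the nonlocal rule that keeps the $s$ largest rows of each dense $H^{(\ell)}$. The residual $(G-H)|_{\mathcal S}-H|_{\mathcal S^c}$ has two parts with disjoint supports. Each layer therefore adds at most $R^2s^{-2\alpha}$ to the squared error, and $\|V\|_F\le R\sqrt L\,s^{-\alpha}$.

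At a small fixed error, this rule needs width $O(L^{p/(2-p)})$, whose exponent vanishes as $p\to0$. Local rules need width $\Omega(L)$ for every $p$, and Exact needs $\Omega(L^2)$.

## 6 Conclusion

The multi-layer guarantee for i-SpaSP can be improved to the exponent $\alpha\beta^{L-1}$ and no further. For orthogonal weights, ranking by row norms restores the one-layer exponent, and a movable cut gives the best dependence on depth available to a local rule.

These are worst-case statements about selection without weight updates. They do not address the fine-tuning used in the experiments of Wolfe and Kyrillidis. Sharp rates for randomized rules, and for least-squares refitting between layers, remain open.

## References

- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 1996.
- X. Dong, S. Chen and S. J. Pan. Learning to prune deep neural networks via layer-wise optimal brain surgeon. arXiv:1705.07565, 2017.
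- H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- D. Ferrè, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
- E. Frantar and D. Alistarh. SparseGPT: massive language models can be accurately pruned in one-shot. *ICML*, 2023.
- Y. He, X. Zhang and J. Sun. Channel pruning for accelerating very deep neural networks. arXiv:1707.06168, 2017.
- E. Koyuncu. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.
- H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020.
- J.-H. Luo, J. Wu and W. Lin. ThiNet: a filter level pruning method for deep neural network compression. arXiv:1707.06342, 2017.
- D. Needell and J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 2009.
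- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- J. Shen and P. Li. A tight bound of hard thresholding. *JMLR*, 2018.
- C. R. Wolfe and A. Kyrillidis. i-SpaSP: structured neural pruning via sparse signal recovery. *L4DC*, 2022. arXiv:2112.04905.
- W. Yang, G. Wang, J. Ding and Y. Yang. A theoretical understanding of neural network compression from sparse linear approximation. arXiv:2206.05604, 2022.
- M. Ye, L. Wu and Q. Liu. Greedy optimization provably wins the lottery: logarithmic number of winning tickets is enough. arXiv:2010.15969, 2020.

## Appendix A: Main Proofs

Scaling $X$ scales all representations and the residual. Each proof may therefore fix a convenient value of $R$, rescaling the argument of the rule if necessary.

### A.1 Properties of Compressible Vectors

The following estimates are standard.

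**Lemma 8.** *Let $w\ge0$ satisfy $w_{(i)}\le i^{-1/p}$ for all $i$.*

*(a) $\|w\|_1\le C_0\|w\|_2^\beta$.*

*(b) $\|w\|_1\le C_0\|w\|_\infty^{1-p}$ and $\|w\|_2^2\le C_0\|w\|_\infty^{2-p}$.*

*(c) For every $x\ge0$ and $1\le m<d$,*
$$\operatorname{tail}_m(x)\le m^{-\alpha}+\|x-w\|_2,\qquad x_{(m+1)}\le\sqrt{2/m}\,\big((2/m)^\alpha+\|x-w\|_2\big).$$

*Proof.* (a) If $\|w\|_2\ge1$, use $\|w\|_1\le1+p/(1-p)$. If $0<\|w\|_2<1$, take $k=\lceil\|w\|_2^{-1/\alpha}\rceil$ in
$$\|w\|_1\le\sqrt k\,\|w\|_2+\tfrac p{1-p}k^{-\alpha\beta}.$$

(b) With $\theta=\|w\|_\infty$, we have $\|w\|_1\le\int_0^\infty\min\{\theta,t^{-1/p}\}\,dt=\theta^{1-p}/(1-p)$. Also $\|w\|_2^2\le\theta\|w\|_1$.

(c) The function $\operatorname{tail}_m$ is the distance to the set of $m$-sparse vectors, so it is 1-Lipschitz. Moreover $\operatorname{tail}_m(w)^2\le m^{-2\alpha}/(2\alpha)\le m^{-2\alpha}$.

Among the indices of the $m+1$ largest entries of $x$, at least $m/2$ have $w_i\le(2/m)^{1/p}$. One of these has $|x_i-w_i|\le\sqrt{2/m}\,\|x-w\|_2$. ∎

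### A.2 Proof of Lemma 1

Let $\mathcal A$ index the $s$ largest entries of $g$, and put $\tau=\operatorname{tail}_s(g)$. Consider an iteration that starts from $\mathcal S$. Let $\mathcal M=\mathcal A\setminus\mathcal S$ and $r=g|_{\mathcal M}$. Then $g|_{\mathcal S^c}=r+r_0$ with $\|r_0\|_2\le\tau$, so
$$y=r+z,\qquad z=(W^\top W-I)r+W^\top Wr_0.$$
Since $|\Omega\cup\mathcal M|\le3s$, Assumption 1 gives
$$\|z|_{\Omega\cup\mathcal M}\|_2\le0.1\|r\|_2+\|W\|^2\tau.$$

As $|\Omega|\ge|\mathcal M|$, there is an injection $\pi:\mathcal M\setminus\Omega\to\Omega\setminus\mathcal M$. The choice of $\Omega$ gives $y_i\le|y_{\pi(i)}|=|z_{\pi(i)}|$. Hence $0\le r_i\le|z_i|+|z_{\pi(i)}|$ for $i\in\mathcal M\setminus\Omega$.

Every element of $\mathcal A\cap(\Omega\cup\mathcal S)$ is retained, so the next value of $r$ is $r'=r|_{\mathcal M\setminus\Omega}$. Therefore
$$\|r'\|_2\le\sqrt2\,\|z|_{\Omega\cup\mathcal M}\|_2\le0.15\|r\|_2+\sqrt2\,\|W\|^2\tau.$$
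Iterating and using $\|g|_{\mathcal S^c}\|_2\le\|r\|_2+\tau$ proves the lemma. ∎

### A.3 Proof of Theorem 2

Take $R=1$, and let $C$ denote constants depending only on $p,L,d/s$. Splitting a vector into blocks of size $4s$ shows that $\|W^{(\ell)}\|^2\le1.1\lceil d/(4s)\rceil\le C$. We track two errors:
$$E_\ell=\sum_j\|G^{(\ell)}_{:,j}-H^{(\ell)}_{:,j}\|_2,\qquad F_\ell=\|G^{(\ell)}-H^{(\ell)}\|_F.$$
Both vanish at $\ell=1$. Define $E_{L+1}$ and $F_{L+1}$ in the same way from $V$.

**One layer.** Fix $\ell$ and drop superscripts. Let $h=\mu(H)$ and $\mathcal D=\mathcal S_\ell^c$. The triangle inequality gives $\|g-h\|_2\le E_\ell$.

Split $\mathcal D$ into $\mathcal D_1=\{i\in\mathcal D:h_i\le g_i\}$ and $\mathcal D_2=\mathcal D\setminus\mathcal D_1$. Then
$$G|_{\mathcal S_\ell}-H=(G-H)|_{\mathcal S_\ell\cup\mathcal D_2}-N,\qquad N=H|_{\mathcal D_1}+G|_{\mathcal D_2}.$$
The matrix $N$ is nonnegative, with row sums $b_\ell=\min\{g,h\}|_{\mathcal D}$. Its column norms therefore sum to at most $\|b_\ell\|_1$, and $\|N\|_F\le\|b_\ell\|_2$. Since the ReLU is 1-Lipschitz,
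$$E_{\ell+1}\le C(E_\ell+\|b_\ell\|_1),\qquad F_{\ell+1}\le C(F_\ell+\|b_\ell\|_2). \tag{2}$$
Lemma 8 applies to $b_\ell$ because $0\le b_\ell\le h$.

Both sequences $\kappa_\ell$ decrease from $\kappa_1=s$. By (2), it suffices to prove $\|b_\ell\|_2\le C\kappa_\ell^{-\alpha}$ for every $\ell$.

**i-SpaSP.** We show by induction that $E_\ell\le C\kappa_\ell^{-\alpha}$. We have $(0.15)^T\le s^{-\alpha}$ and $\|g\|_2\le2+E_\ell$. Lemmas 1 and 8(c) give
$$\|b_\ell\|_2\le\|g|_{\mathcal D}\|_2\le C(s^{-\alpha}+E_\ell)\le C\kappa_\ell^{-\alpha}.$$
By Lemma 8(a), $\|b_\ell\|_1\le C\kappa_\ell^{-\alpha\beta}=C\kappa_{\ell+1}^{-\alpha}$. Now (2) completes the induction.

**Top-K.** Here $\kappa_{\ell+1}=\kappa_\ell^{1-p}s^{p/2}$. We show by induction that $E_\ell\le C\sqrt s\,\kappa_\ell^{-1/p}$. Lemma 8(c) gives $\|b_\ell\|_\infty\le g_{(s+1)}\le C\kappa_\ell^{-1/p}$. By Lemma 8(b),
$$\|b_\ell\|_2\le C\kappa_\ell^{-\alpha},\qquad \|b_\ell\|_1\le C\kappa_\ell^{1-1/p}=C\sqrt s\,\kappa_{\ell+1}^{-1/p}.$$
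Again (2) completes the induction. ∎

### A.4 Proof of Theorem 3

Constants in this proof depend only on $p$ and $\delta$. Write $\kappa_\ell=\kappa_\ell^{\rm SP}$ if $\delta>0$, and $\kappa_\ell=\kappa_\ell^{\rm TK}$ if $\delta=0$. The construction has stages, and stage $\ell$ makes layer $\ell$ lose $k_\ell$ neurons of height $a_\ell$.

**Parameters.** Let $k_1$ be the largest power of four not exceeding $s/4$. Let $n\in[3s,4s]$ be a multiple of $k_1$, so that $n\le64k_1$. Put $a_1=\theta_1=k_1^{-1/p}$.

Given $k_\ell$ and $a_\ell\le k_\ell^{-1/p}$, set
$$\theta_{\ell+1}=\frac{3a_\ell}{\sqrt{50n}}\cdot\frac{k_\ell+\sqrt{k_\ell}}2,\qquad
a_{\ell+1}=\begin{cases}\theta_{\ell+1},&\delta=0,\\ \delta\,\theta_{\ell+1}\sqrt{n/k_{\ell+1}},&\delta>0.\end{cases} \tag{3}$$
Here $k_{\ell+1}$ is the largest power of four for which (3) gives $a_{\ell+1}\le k_{\ell+1}^{-1/p}$. The value $1$ qualifies, since $\theta_{\ell+1}\sqrt n\le1$. Maximality gives
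$$(4k_\ell)^{-1/p}<a_\ell\le k_\ell^{-1/p}. \tag{4}$$
Thus $\theta_{\ell+1}\sqrt n\ge ck_\ell^{-\alpha\beta}$, and for some $C\ge1$,
$$k_{\ell+1}\le Ck_\ell^{\beta}\quad(\delta>0),\qquad k_{\ell+1}\le Ck_\ell^{1-p}s^{p/2}\quad(\delta=0). \tag{5}$$

Let $\rho=\delta^2$ if $\delta>0$, and $\rho=1/16$ otherwise. The number of stages $m$ is the first index for which $m=L$ or $k_{m+1}>\rho k_m$. We claim that
$$k_m\le C'\kappa_L. \tag{6}$$

- Suppose $m=L$. By (5), $k_{\ell+1}/\kappa_{\ell+1}\le C(k_\ell/\kappa_\ell)^\omega$, where $\omega$ is $\beta$ or $1-p$. These ratios start below $1$, so they never exceed $C^{1/(1-\omega)}$.
- Suppose $k_{m+1}>\rho k_m$. Then (5) gives $k_m=O(1)$ for $\delta>0$ and $k_m=O(\sqrt s)$ for $\delta=0$. In these two cases $\kappa_L\ge1$ and $\kappa_L\ge\sqrt s$, respectively.

This proves (6). Since $k_{\ell+1}\le\rho k_\ell\le k_\ell/16$ for $\ell<m$, equations (3) and (4) also give
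$$a_\ell\ge\theta_\ell\ \ (\ell\le m),\qquad a_{\ell+1}>4a_\ell\ \ (\ell<m),\qquad 2\sum_{\ell\le m}k_\ell\le s. \tag{7}$$

**Neurons and data.** In every layer, reserve the same disjoint blocks:

- $\mathcal A_\ell$ and $\mathcal B_\ell$, each of size $k_\ell$, for $\ell\le m$;
- $\mathcal J$ and $\mathcal K$, each of size $n$;
- a sink of size $2n$.

They use at most $17s$ neurons. Set $W^{(0)}=I$.

Stage $\ell\ge1$ has $k_\ell$ examples. Its $i$-th example equals $a_\ell$ on the $i$-th neuron of $\mathcal A_\ell$, equals $3a_\ell$ on the $i$-th neuron of $\mathcal B_\ell$, and vanishes elsewhere. Stage $0$ has the single example $2\theta_1\mathbf 1_{\mathcal J}+\theta_1\mathbf 1_{\mathcal K}$.

**Weights.** The $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$ has entries $\pm1$, orthogonal columns and row sums $2$. Its Kronecker power of order $k_\ell$ thus has exactly $(k_\ell+\sqrt{k_\ell})/2$ positive entries in each row. Stack $n/k_\ell$ copies and divide by $\sqrt n$. This gives $Z_\ell\in\mathbb R^{n\times k_\ell}$ with orthonormal columns.

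For $\ell<m$, consider vectors with components $x$ on $\mathcal A_\ell$, $x'$ on $\mathcal B_\ell$, $z$ on $\mathcal J\cup\mathcal K$, and $w$ on the blocks of later stages. Map such a vector to the one with components
$$-\frac{x+3x'}{\sqrt{10}}\text{ on }\mathcal A_\ell,\qquad \frac{2Z_\ell(x'-3x)}{\sqrt{50}}\text{ on }\mathcal J,\qquad \frac{Z_\ell(x'-3x)}{\sqrt{50}}\text{ on }\mathcal K,$$
together with $-z$ on the sink and $w$ on the later blocks. This linear map preserves norms. Extend it to an orthogonal matrix $Q_\ell$, and put $Q_m=I$.

Let $\delta_1=0$, and let $\delta_\ell=\delta$ for $2\le\ell\le m$. Put $u_\ell=\mathbf 1_{\mathcal A_\ell}/\sqrt{k_\ell}$ and $v=\mathbf 1_{\mathcal K}/\sqrt n$. Let $M_\ell$ be the identity on $v^\perp$, with
$$M_\ell v=\sqrt{1-\delta_\ell^2}\,v-\delta_\ell u_\ell.$$
Set $W^{(\ell)}=Q_\ell M_\ell$ for $1\le\ell\le m$, and $W^{(\ell)}=I$ for $\ell>m$. For $1\le\ell\le m$,
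$$W^{(\ell)\top}W^{(\ell)}=I-\delta_\ell(u_\ell v^\top+vu_\ell^\top), \tag{8}$$
which is within $\delta$ of $I$ in spectral norm. Note that $M_1=I$, and that every $M_\ell$ fixes all vectors vanishing on $\mathcal K$.

**The dense network.** An example of stage $\ell\ge1$ reaches layer $\ell$ unchanged. There $x'=3x$, so if $\ell<m$, the next ReLU sends it to zero. Examples of stage $m$ reach the output unchanged. The example of stage $0$ vanishes at layer $2$ if $m\ge2$, and is unchanged throughout if $m=1$. Hence $\mu(H^{(\ell)})\le\mu(X)$ for all $\ell$.

Count $\mathcal J\cup\mathcal K$ with stage $1$. Then stage $\ell$ accounts for at most $130k_\ell$ rows of $X$, each with sum at most $3k_\ell^{-1/p}$. Because the $k_\ell$ decrease by factors of at least $16$, at most $140(3/t)^p$ rows have sum at least $t$. Assumption 2 therefore holds with $R=3\cdot140^{1/p}$.

If $m\ge2$, keeping all the blocks $\mathcal A_j,\mathcal B_j$ in every layer gives $V=0$, with width at most $s$. By (5), $m\ge2$ whenever $L\ge2$ and $s$ is large enough.

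**The pruned network.** We show by induction that, for $\ell\le m$, the matrix $G^{(\ell)}$ has the following form.

- Examples of stages $\ell,\dots,m$ are unchanged.
- Examples of stage $\ell-1$ are supported on $\mathcal J\cup\mathcal K$. Their row sums are $2\theta_\ell$ on $\mathcal J$ and $\theta_\ell$ on $\mathcal K$.
- All other examples vanish.

This holds for $\ell=1$. Suppose it holds at layer $\ell$, and let
$$\mathcal H=\mathcal B_\ell\cup\bigcup_{j>\ell}(\mathcal A_j\cup\mathcal B_j).$$
By (7), $|\mathcal H|\le s$ and $g>2\theta_\ell$ on $\mathcal H$.

Consider an iteration of i-SpaSP that starts from a set $\mathcal S\subseteq\mathcal H\cup\mathcal J$, as the first one does. By (3) and (8), the scores are as follows.

| Neurons | Score $y_i$ |
|---|---|
| $\mathcal H\setminus\mathcal S$ | greater than $2\theta_\ell$ |
| $\mathcal J\setminus\mathcal S$ | $2\theta_\ell$ |
| $\mathcal K$ | $(1-\delta_\ell^2)\theta_\ell$ |
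| $\mathcal A_\ell$ | $\theta_\ell$ if $\delta_\ell=0$, and $0$ otherwise |
| all others | $0$ |

Since $|\mathcal J\setminus\mathcal S|\ge2s$, we get $\mathcal H\subseteq\Omega\cup\mathcal S\subseteq\mathcal H\cup\mathcal J$. Thus every iteration ends with $\mathcal H\subseteq\mathcal S\subseteq\mathcal H\cup\mathcal J$. In particular, $\mathcal A_\ell$ and $\mathcal K$ are deleted, and $M_\ell$ fixes what remains.

Now let $\ell<m$. Examples of stage $\ell-1$ go to the sink with negative sign and vanish. The $i$-th example of stage $\ell$ has $x=0$. Its next representation is $3a_\ell\,\sigma((Z_\ell)_{:,i})/\sqrt{50}$ on $\mathcal K$, twice that on $\mathcal J$, and zero elsewhere. By (3), the row sums are $\theta_{\ell+1}$ and $2\theta_{\ell+1}$. Later examples are unchanged, which completes the induction.

The pruned output vanishes on $\mathcal A_m$, whatever is selected after layer $m$. By (4) and (6),
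$$\|V\|_F\ge a_m\sqrt{k_m}\ge4^{-1/p}k_m^{-\alpha}\ge cR\,\kappa_L^{-\alpha}.$$
For $\delta=0$, all weights are orthogonal, so Top-K makes the same choices. ∎

### A.5 Proof of Lemma 5

Let $\eta$ be the minimum of $\phi$. We may assume $\eta>0$. Put
$$z_m=\frac{\eta+\operatorname{tail}_m(x)^2}{4\Lambda^2}>0.$$
For $\lceil s/2\rceil\le m\le s$, the inequality $\phi(m)\ge\eta$ says that $x_{(m+1)}\ge2\Lambda z_m$. Hence
$$z_{m+1}=z_m-\frac{x_{(m+1)}^2}{4\Lambda^2}\le z_m(1-z_m),$$
and so $1/z_{m+1}\ge1/z_m+1$. There are at least $s/2$ such indices $m$. Therefore $\eta/(4\Lambda^2)\le z_{s+1}\le2/s$. ∎

### A.6 Proof of Theorem 6

Take $R=1$. Orthogonal maps, the ReLU and deletion never increase norms. Thus $\|V\|_F\le2\|H^{(1)}\|_F\le4$.

Let $e_0=0$ and $e_\ell=\|G^{(\ell)}|_{\mathcal S_\ell}-H^{(\ell)}\|_F$, so that $\|V\|_F=e_L$. At layer $\ell$, put $x=\nu(G^{(\ell)})$, $w=\nu(H^{(\ell)})$ and $\mathcal D=\mathcal S_\ell^c$. Then
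$$\|x-w\|_2\le\|G^{(\ell)}-H^{(\ell)}\|_F\le e_{\ell-1}.$$
Lemma 8 applies to $w$ and to $w|_{\mathcal D}$. Applying Cauchy–Schwarz to each row in (1) gives
$$e_\ell^2\le e_{\ell-1}^2+2\|x|_{\mathcal D}\|_\infty\|w|_{\mathcal D}\|_1-\|x|_{\mathcal D}\|_2^2. \tag{9}$$

**Exact.** Let $\bar e=\max_\ell e_\ell$. We may assume $\bar e\ge(2/s)^\alpha$, since otherwise the claim holds. Lemma 8(c) gives $\|x|_{\mathcal D}\|_\infty\le2\sqrt{2/s}\,\bar e$. Since $\|w|_{\mathcal D}\|_2\le e_\ell$, Lemma 8(a) gives $\|w|_{\mathcal D}\|_1\le C_0\bar e^\beta$.

Summing (9) up to a layer that attains the maximum yields
$$\bar e^2\le4C_0L\sqrt{2/s}\;\bar e^{1+\beta}.$$
As $1-\beta=1/(2\alpha)$, this is the stated bound.

**OverPrune.** Let $\varepsilon=(72C_0^2L/s)^\alpha$. Then $\Lambda=3C_0\varepsilon^\beta$ and $8\Lambda^2/s=\varepsilon^2/L$. We show by induction that $e_\ell^2\le\ell\varepsilon^2/L$.

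The rule keeps at least $s/2$ of the largest rows. Lemma 8(c) therefore gives $\|x|_{\mathcal D}\|_2\le(2/s)^\alpha+e_{\ell-1}\le2\varepsilon$. Hence $\|w|_{\mathcal D}\|_2\le3\varepsilon$, and Lemma 8(a) gives $\|w|_{\mathcal D}\|_1\le\Lambda$. By (9) and Lemma 5,
$$e_\ell^2\le e_{\ell-1}^2+\phi(m)\le e_{\ell-1}^2+\varepsilon^2/L.\qquad∎$$

### A.7 Proof of Theorem 7

Put $q=1$ for an arbitrary local rule and $q=2$ for Exact. Take $R=3^{1/p}$ and $W^{(0)}=I$. Reserve two *head* neurons, a *pool* of $2s$ neurons and a sink of $2s$ neurons. Let $f_\pm=(1,\pm1)/\sqrt2$ on the head.

We build the network in rounds. Round $r\ge0$ occupies layers $2r+1$ and $2r+2$, with $W^{(2r+1)}=I$. At layer $2r+1$, the rule sees many equal pool entries. We arrange for the dense activity to lie on entries that it deletes.

To *flush* a pool neuron means that $W^{(2r+2)}$ sends its basis vector to minus a basis vector of the sink, using a different sink neuron for each. The ReLU then erases it in both networks.

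We first describe the run assuming that the rule never deletes a head neuron. Each round ends with a dense vector $h$ and a pruned vector $x$, from which we omit the flushed entries. They will satisfy
$$\|h\|_2=1,\qquad \|x\|_2\le1,\qquad x=\lambda(h+u)\ \text{ with }\lambda>0,\ u\perp h.$$
Let $t_{r+1}$ be the value of $\|u\|_2$ at the end of round $r$.

**Round 0.** The input is $\sqrt{1-s^{-2\alpha}}\,f_+$ on the head and $s^{-1/p}$ on each pool neuron. The rule deletes at least $s$ pool neurons at layer $1$. Let $\mathcal A_0$ consist of $s$ of these, and flush the rest of the pool.

The dense vector has norm $s^{-\alpha}$ on $\mathcal A_0$. The conditions above hold, with
$$t_1=\frac{s^{-\alpha}}{\sqrt{1-s^{-2\alpha}}}\in[s^{-\alpha},2s^{-\alpha}].$$

**Round $r\ge1$.** Suppose $t=t_r\in[s^{-\alpha},1/5]$. Set $k=\lfloor t^{-1/\alpha}\rfloor\in[1,s]$ and $a=t/(2\sqrt k)$. Define
$$n=2s,\ \ \theta=\frac{ka}{n}\quad(q=1),\qquad\qquad n=s-2+k,\ \ \theta=\frac t{2\sqrt n}\quad(q=2).$$
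In both cases $k\le n\le2s$, $\theta\le a$ and $n\theta^2\le t^2/4$.

Let $\mathcal P$ be the first $n$ pool neurons. For a $k$-element set $\mathcal A_r\subseteq\mathcal P$, to be chosen below, define
$$h'=\sqrt{1-t^2/4}\,f_++a\mathbf 1_{\mathcal A_r},\qquad z=\big(\sqrt{1-t^2/4}+\xi\big)f_++\zeta f_-+\theta\mathbf 1_{\mathcal P},$$
where
$$\xi=\frac{ka(a-\theta)}{\sqrt{1-t^2/4}},\qquad \zeta=\sqrt{t^2-\xi^2-k(a-\theta)^2-(n-k)\theta^2}.$$
Each of the three subtracted terms is at most $t^2/4$, so $\zeta$ is real. Direct calculation gives
$$\|h'\|_2=1,\qquad z-h'\perp h',\qquad \|z-h'\|_2=t.$$
Both head entries of $z$ are at least $\sqrt{0.495}-0.2>1/2$, so $z\ge0$.

The vector $z$ does not depend on $\mathcal A_r$. We may therefore evaluate the rule on $(2r+1,\lambda z,I)$ before choosing that set. For $q=1$, it deletes at least $s\ge k$ neurons of $\mathcal P$. For $q=2$, it keeps the head and deletes exactly $k$ of them. Let $\mathcal A_r$ consist of $k$ deleted neurons of $\mathcal P$.

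The pairs $(h,x)$ and $(h',\lambda z)$ have the same Gram matrix. The first pair vanishes on the neurons flushed in round $r-1$, and the second vanishes on the sink. So there is an orthogonal $W^{(2r)}$ that performs that flush and maps $h\mapsto h'$ and $x\mapsto\lambda z$. With this choice, $H^{(2r+1)}=h'$ and $G^{(2r+1)}=\lambda z$.

We finish the round as follows.

- For $q=1$, flush $\mathcal P\setminus\mathcal A_r$. The rule's choices on the pool at layer $2r+2$ then have no effect. Put $\mathcal D=\mathcal P$.
- For $q=2$, flush nothing. At layer $2r+2$, Exact sees an $s$-sparse vector and preserves it. Put $\mathcal D=\mathcal A_r$.

The round ends with the pair $h'$ and $\lambda(z-\theta\mathbf 1_{\mathcal D})$.

**Growth of the error.** Put $\Delta=ka\theta$. In both cases $|\mathcal D|\theta^2\le\Delta\le t^2/4$. Moreover,
$$\langle z-\theta\mathbf 1_{\mathcal D},h'\rangle=1-\Delta,\qquad \|z-\theta\mathbf 1_{\mathcal D}-h'\|_2^2=t^2+2\Delta-|\mathcal D|\theta^2.$$
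Consequently
$$t_{r+1}^2=\frac{t^2+2\Delta-|\mathcal D|\theta^2-\Delta^2}{(1-\Delta)^2}\in\big[t^2+\Delta/2,\ 4t^2\big]. \tag{10}$$

Let $\psi_r=(s\,t_r^{1/\alpha})^{1/q}\ge1$. We have $\Delta=t^2k/(8s)$ for $q=1$, and $\Delta=(t^2/4)\sqrt{k/n}$ for $q=2$. Since $k\ge t^{-1/\alpha}/2$, both give $\Delta\ge t^2/(16\psi_r)$.

Now use (10) and the inequality $(1+y)^b\ge1+by/2$, valid for $b>0$ and $0\le y\le1$:
$$\psi_{r+1}\ge\psi_r\Big(1+\frac1{32\psi_r}\Big)^{1/(2\alpha q)}\ge\psi_r+\frac1{256\alpha}. \tag{11}$$

**The output.** Stop at the first round $r$ for which $t_{r+1}>1/5$ or $2r+3>L$. Set $W^{(2r+1)},\dots,W^{(L)}$ to the identity, omitting the last flush. The number $t_{r+1}$ is still defined by the formulas above.

The pruned output vanishes on $\mathcal A_r$. The dense output has norm $s^{-\alpha}$ there if $r=0$, and $t_r/2$ otherwise. In either case $\|V\|_F\ge t_{r+1}/4$.

If $t_{r+1}>1/5$, this exceeds $1/20$. Otherwise $r+1\ge L/2$, and (11) gives $\psi_{r+1}\ge L/(512\alpha)$. Then
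$$\|V\|_F\ge\tfrac14\big(\psi_{r+1}^q/s\big)^\alpha\ge cR\,(L^q/s)^\alpha.$$

**If a head neuron is deleted.** On the network just built, the actual run follows the description above until the first such deletion. In round $0$, the squared norm that remains is at most
$$\frac{1-s^{-2\alpha}}2+2s^{-2\alpha}\le\frac78.$$
In a later round, $\|\lambda z\|_2\le1$, and each head entry carries more than $1/8$ of its squared norm. The same bound of $7/8$ follows.

The pruned norm cannot increase afterwards, while the dense output has norm at least $1$. Hence $\|V\|_F\ge1-\sqrt{7/8}$, which also proves the claim.

**Compressibility.** Every dense layer has two head entries of size at most $1$. Its other nonzero entries are either $2s$ copies of $s^{-1/p}$ or $k$ copies of $a\le k^{-1/p}$. Since $2s+2\le3s$ and $k+2\le3k$, Assumption 2 holds with $R=3^{1/p}$. ∎
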